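\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dB}{\,\overleftarrow{d}B}
\newcommand{\dW}{\,d\mathbf{W}}
\newcommand{\dn}{\partial_{\mathbf n}}

\begin{document}
\begin{frontmatter}

\title{Stochastic integral-partial differential equations with nonlocal noise: viscosity solutions and a sharp threshold for continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

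\begin{abstract}
We study possibly degenerate semilinear stochastic integral-partial differential equations in a smooth bounded domain of $\R^n$ with a nonlinear Neumann condition. The noise coefficient depends on the solution, its gradient and its nonlocal increments. The coefficients are deterministic and Lipschitz in the state variables, and jumps do not leave the closed domain. The squared Lipschitz constants of the noise in the gradient and in the increments are less than one; we call the second one $\alpha$. These equations have no comparison principle in general. We introduce a mean-square notion of stochastic viscosity solution and prove that the Feynman--Kac field of the associated backward doubly stochastic equation is the unique solution. If $(n-1)\alpha<1$, this field has continuous sample paths inside the domain and is H\"older continuous in space with every exponent below $1-n\alpha/(1+\alpha)$. For $n\ge3$ the threshold and the exponent are optimal. In particular, whenever $(n-1)\alpha>1$, there is a linear equation, with one Brownian motion and a linear terminal function, whose solution is almost surely unbounded at every earlier time.
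\end{abstract}

\end{frontmatter}

\section{Introduction}

Viscosity solutions \cite{CL,CIL} were extended to stochastic partial differential equations (SPDEs) by Lions and Souganidis \cite{LS}. Buckdahn and Ma \cite{BM} connected them with the backward doubly stochastic differential equations (BDSDEs) of Pardoux and Peng \cite{PP}. Their method removes the noise by the Doss--Sussmann transformation. It has been carried over to Neumann problems \cite{BVM} and to stochastic integral-partial differential equations (SIPDEs) \cite{AR,Wu,EEME}, and it requires the noise to depend on the solution only through its value. For local equations, gradient noise has been treated by stochastic characteristics \cite{LS,BKMZ}, and by Gassiat and Seeger \cite{GS} for Neumann problems in convex domains. All these notions of solution are pathwise. They presuppose a continuous random field, and their uniqueness theorems rest on comparison.

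This article concerns the SIPDE
\begin{equation}\label{SIPDE}
\left\{\begin{array}{ll}
du+[\cL u+f(t,x,u,\cD u)]\,dt+g(t,x,u,\cD u)\dB(t)=0, & (t,x)\in[0,T)\times D,\\
\dn u+h(t,x,u)=0, & (t,x)\in[0,T)\times\partial D,\\
u(T,x)=l(x), & x\in\bar D.
\end{array}\right.
\end{equation}
Here $D\subset\R^n$ is smooth and bounded, $\cL$ generates a jump diffusion, and
\[
\cD u(t,x)=\big(\sigma^*\nabla u(t,x),\ u(t,x+\gamma(t,x,\cdot))-u(t,x)\big)
\]
collects the gradient and the nonlocal increments. Wu \cite{Wu} solved the corresponding generalized BDSDE (GBDSDE) for Lipschitz coefficients $g(t,y,z,j)$. He obtained a stochastic viscosity solution of \eqref{SIPDE} only for additive noise $g=g(t,x)$, and did not prove uniqueness. Zhu and Shi \cite{ZS} related smooth solutions of equations with nonlocal noise to BDSDEs with jumps. The Sobolev theory of Bally and Matoussi \cite{BaM} allows gradient noise, but it uses a flow of diffeomorphisms, which reflection destroys. Two questions are therefore left. In what sense does the Feynman--Kac field of the general GBDSDE solve \eqref{SIPDE}, and is it the only solution? Is it continuous, as a pathwise theory would require?

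We answer these questions for deterministic Lipschitz coefficients, with jumps that stay in $\bar D$ and with $h$ H\"older continuous of order $1/2$ in time; see (A2.1)--(A2.3) below. Neither ellipticity nor monotonicity is assumed. Let $\alpha_0<1$ and $\alpha<1$ be the squared Lipschitz constants of $g$ in the gradient and in the increments, and put
\begin{equation}\label{exponents}
p_*=1+\frac1\alpha\in(2,\infty],\qquad \theta_*=1-\frac n{p_*}=1-\frac{n\alpha}{1+\alpha}.
\end{equation}

Our first result is that \eqref{SIPDE} has exactly one stochastic viscosity solution in a mean-square sense, and that this solution is the Feynman--Kac field (Theorem \ref{main}). The definition asks that the mean-square distance from $u$ to each smooth test field be a viscosity subsolution of a deterministic linear Neumann problem. It imposes no differentiability on $u$.

Our second result locates the limit of any theory based on continuous sample paths. If $(n-1)\alpha<1$, the solution is continuous on $[0,T]\times D$, and it is H\"older continuous in $x$ with every exponent below $\theta_*$ (Theorem \ref{cont}). The constant $\alpha_0$ plays no role here. For $n\ge3$ this is optimal (Theorem \ref{sharp}). When $(n-1)\alpha>1$, the solution of a linear equation of the form
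\begin{equation}\label{linear}
du+\mathcal Au\,dt+c(t)\mathcal Au\dB(t)=0,\quad u(T,x)=x_n,\quad
\mathcal Au=\int[u(t,x+\gamma(t,x,e))-u(t,x)]\,\nu(de),
\end{equation}
can be almost surely unbounded for every $t<T$. So the pathwise existence theorem of \cite{Wu} cannot be extended to all the GBDSDEs solved there. We do not decide the case $(n-1)\alpha=1$. Joint continuity in $(t,x)$ up to $\partial D$ is proved only for $n\alpha<1$.

Several ingredients have precedents. Brze\'zniak and Veraar \cite{BV} found that nonlocal noise makes the parabolicity condition depend on the moment $p$, and Du, Liu and Zhang \cite{DLZ} studied this for systems. Their examples have infinite moments, whereas ours has unbounded paths. Its many disjoint bumps are in the spirit of Scheutzow's examples for chaining estimates \cite{Sch}. Defining a solution through its distance to test elements goes back to the theory of accretive operators \cite{Ben,Ev}, and our uniqueness proof ends with Minty's argument \cite{Mi}. The boundary term also needs care. Pardoux and R\u a\c scanu \cite{PR} pointed out and repaired a gap in the continuity proof of \cite{PZ}. We need a nearly Lipschitz estimate, and obtain it from Young integration and the $q$-variation bound for the Skorokhod map of Falkowski and S\l omi\'nski \cite{FS}.

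Section 2 gives the assumptions and estimates for the reflected process. Section 3 proves $L^p$ estimates for GBDSDEs when $p<p_*$. Section 4 treats linear Neumann problems. Section 5 proves existence and uniqueness for \eqref{SIPDE}. Section 6 contains the continuity theorem and the counterexample.

\section{Preliminaries}

We work on a product space $(\Omega'\times\Omega'',P'\otimes P'')$, with partial expectations $E'$ and $E''$. The first factor carries a $d$-dimensional Brownian motion $W$ and an independent Poisson measure $N$ with intensity $dt\,\nu(de)$. Here $\nu$ is a L\'evy measure on a punctured Euclidean space $\cE$. The augmented filtration of $(W,N)$ is $(\cF'_t)$, and $\tilde N$ is the compensated measure. The second factor carries an $m$-dimensional Brownian motion $B$, and $\cF^B_{t,T}$ is generated by its increments on $[t,T]$. We put $\cF_t=\cF'_t\vee\cF^B_{t,T}$ and use the following notation.

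$\bullet$ $H_t=L^2(\Omega'',\cF^B_{t,T})$ and $H=H_0$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Omega'')$, also for vector-valued variables.

$\bullet$ $\K=\R^d\times L^2(\nu)$, with $|k|^2=|z|^2+\|j\|_\nu^2$ for $k=(z,j)$. For a $\K$-valued process $K=(Z,J)$ we write $\int K\dW=\int Z\,dW+\iint J\,d\tilde N$.

$\bullet$ For a path $v$ and $q\ge1$, $\|v\|_q$ is the sum of $\sup|v|$ and the $q$-variation seminorm of $v$.

$\bullet$ $C$ and $c$ denote positive constants that may change from line to line.

The domain is $D=\{\phi>0\}$, where $\phi\in C_b^3(\R^n)$. It is bounded and connected, $\partial D=\{\phi=0\}$, and $|\nabla\phi|=1$ on $\partial D$. We write $\dn=\nabla\phi\cdot\nabla$ and
\[
\cL\psi=b\cdot\nabla\psi+\tfrac12\mathrm{tr}(\sigma\sigma^*\nabla^2\psi)+\int_\cE[\psi(x+\gamma)-\psi(x)-\gamma\cdot\nabla\psi(x)]\,\nu(de).
\]
All coefficients are deterministic and Borel. The following assumptions hold throughout.

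\medskip\noindent
(A2.1) $b$ and $\sigma$ are continuous on $[0,T]\times\bar D$ and uniformly Lipschitz in $x$. The map $t\mapsto\gamma(t,x,\cdot)$ is continuous into $L^2(\nu)$. For some bounded $\kappa\in L^2(\nu)$ and all $x,x'\in\bar D$,
\[
x+\gamma(t,x,e)\in\bar D,\qquad|\gamma(t,x,e)|\le\kappa(e),\qquad|\gamma(t,x,e)-\gamma(t,x',e)|\le\kappa(e)|x-x'|.
\]
(A2.2) $(f,g):[0,T]\times\bar D\times\R\times\K\to\R\times\R^m$ is bounded on $\{y=0,k=0\}$. It is continuous in $t\in[0,T)$, uniformly for $(x,y,k)$ in bounded sets. The function $f$ is uniformly Lipschitz in $(x,y,k)$, and for some $\alpha_0,\alpha\in[0,1)$,
\[
|g(t,x,y,z,j)-g(t,x',y',z',j')|^2\le C(|x-x'|^2+|y-y'|^2)+\alpha_0|z-z'|^2+\alpha\|j-j'\|_\nu^2.
\]
(A2.3) $l$ is Lipschitz, and $|h(t,x,y)-h(t',x',y')|\le C(|t-t'|^{1/2}+|x-x'|+|y-y'|)$.
\medskip

We use the doubly stochastic It\^o formula \cite{PP,Xu,Wu}. Let
\[
Y_s=Y_T+V_T-V_s+\int_s^Tg_r\dB_r-\int_s^TK_r\dW_r,
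\]
where $Y_s,g_s,K_s$ are $\cF_s$-measurable and square integrable, and $V$ is continuous and of finite variation. If $\Theta\in C^2(\R)$ has a bounded second derivative, then
\begin{align}
\Theta(Y_s)={}&\Theta(Y_T)+\int_s^T\Theta'(Y_-)\big(dV+g\dB-K\dW\big)+\frac12\int_s^T\Theta''(Y)(|g|^2-|Z|^2)\,dr\notag\\
&-\int_s^T\!\!\int_\cE\{\Theta(Y_-+J)-\Theta(Y_-)-\Theta'(Y_-)J\}\,N(dr,de).\label{Ito}
\end{align}
We also use three classical inequalities.
\begin{itemize}
\item Young \cite{Yo}: if $1/q+1/q'>1$, $v$ is c\`adl\`ag and $R$ is continuous and of finite variation, then $\|\int v\,dR\|_{q'}\le C\|v\|_q\|R\|_{q'}$.
\item L\'epingle \cite{Le}: if $M$ is a martingale, $q>2$ and $p\ge1$, then $E\|M\|_q^p\le CE\sup|M|^p$.
\item Garsia--Neveu \cite{DM}: let $\Phi$ be convex and increasing, with $\Phi(0)=0$ and $s\Phi'(s)\le c\Phi(s)$. Let $Q$ be continuous, increasing, null at the initial time and adapted to a filtration $(\mathcal G_s)$. If $E[Q_T-Q_\tau|\mathcal G_\tau]\le E[\Xi|\mathcal G_\tau]$ for all stopping times $\tau$, then $E\Phi(Q_T)\le CE\Phi(\Xi)$, where $C$ depends only on $c$. The Burkholder--Davis--Gundy (BDG) inequality also holds for such $\Phi$, with constants depending only on $c$.
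\end{itemize}

For an $\cF'_t$-measurable $\zeta\in\bar D$, let $(X,A)=(X^{t,\zeta},A^{t,\zeta})$ be the unique strong solution \cite{LSz,MR} of
\begin{equation}\label{RSDE}
X_s=\zeta+\int_t^sb\,dr+\int_t^s\sigma\,dW+\int_t^s\!\!\int_\cE\gamma\,d\tilde N+\int_t^s\nabla\phi\,dA .
\end{equation}
The coefficients are evaluated at $(r,X_{r-})$, and $X$ takes values in $\bar D$. The process $A$ is continuous, starts from $0$ and increases only when $X\in\partial D$.

Let $\cL^{(2)}$ be the generator, without boundary terms, of two solutions driven by the same $(W,N)$. Put
\[
\Psi(x,y)=e^{-c_0(\phi(x)+\phi(y))}|x-y|^2 .
\]
Taylor's formula gives $(x-y)\cdot\nabla\phi(x)\le C|x-y|^2$ for $x\in\partial D$ and $y\in\bar D$. We can therefore fix $c_0$ so that
\begin{equation}\label{Psi}
\nabla\phi(x)\cdot\nabla_x\Psi\le0\ \ (x\in\partial D),\qquad\nabla\phi(y)\cdot\nabla_y\Psi\le0\ \ (y\in\partial D),\qquad\cL^{(2)}\Psi^k\le C_k\Psi^k
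\end{equation}
for all integers $k\ge1$. The last bound follows from the product rule and (A2.1).

\begin{proposition}\label{forward}
Let $k\ge2$, $q>2$ and $\mu>0$. Then
\[
Ee^{\mu A_T}+E\|X\|_q^k\le C,\qquad E\Big[\sup_{t\le r\le s}|X_r-\zeta|^2+A_s^2\Big]\le C(s-t).
\]
If $(X',A')$ starts at time $t$ from $\zeta'$, and $|\zeta-\zeta'|\le\varepsilon$ a.s., then
\[
E\sup|X-X'|^k+E\|A-A'\|_q^k\le C\varepsilon^k.
\]
\end{proposition}

\begin{proof}
The process
\[
\Gamma_s=\phi(X_s)-A_s=\phi(\zeta)+\int_t^s\cL\phi\,dr+\int_t^s\cD\phi\dW
\]
has bounded characteristics and bounded jumps. Skorokhod's formula gives $A_s=\sup_{r\le s}(-\Gamma_r)^+\le\sup_{r\le s}|\Gamma_r-\Gamma_t|$. The first two bounds follow, with L\'epingle's inequality for $\|X\|_q$.

By \eqref{Psi}, $e^{-C_ks}\Psi^k(X_s,X'_s)$ is a nonnegative supermartingale for every $k$. The maximal inequality gives the bound on $X-X'$. Since $\cL\phi$ and $\cD\phi$ are Lipschitz in $x$, the BDG and L\'epingle inequalities then give $E\|\Gamma-\Gamma'\|_q^k\le C\varepsilon^k$.

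It remains to show that $\|\bar A\|_q\le C\|\bar\Gamma\|_q$, where $\bar A=A-A'$ and $\bar\Gamma=\Gamma-\Gamma'$ (compare \cite{FS}). We have $\bar A\le-\bar\Gamma$ $dA$-a.e. and $\bar A\ge-\bar\Gamma$ $dA'$-a.e. To compute the variation of $\bar A$, it suffices to use partitions $(t_i)$ along which the increments alternate in sign. Fix $\delta>0$. If the $i$th increment is positive, then $dA$ charges the set of $s\in(t_{i-1},t_i)$ with $\bar A_s>\bar A_{t_i}-\delta$. Hence $-\bar\Gamma_{s_i}\ge\bar A_{t_i}-\delta$ for some $s_i\in(t_{i-1},t_i)$. If the increment is negative, we find in the same way an $s_i$ with $-\bar\Gamma_{s_i}\le\bar A_{t_i}+\delta$. Thus
\[
|\bar A_{t_i}-\bar A_{t_{i-1}}|\le|\bar\Gamma_{s_i}-\bar\Gamma_{s_{i-1}}|+2\delta\qquad(i\ge2).
\]
The first increment is at most $2\sup|\bar A|\le2\sup|\bar\Gamma|$. Let $\delta\to0$.
\end{proof}

\section{GBDSDEs with nonlocal noise}

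With $(X,A)=(X^{t,\zeta},A^{t,\zeta})$, consider the GBDSDE on $[t,T]$
\begin{align}
Y_s={}&l(X_T)+\int_s^Tf(r,X_r,Y_r,K_r)\,dr+\int_s^Th(r,X_r,Y_r)\,dA_r\notag\\
&+\int_s^Tg(r,X_r,Y_r,K_r)\dB_r-\int_s^TK_r\dW_r.\label{GBDSDE}
\end{align}
Let $\mathcal V$ be the class of pairs $(Y,K)$ such that $Y$ is c\`adl\`ag, $(Y_s,K_s)$ is $\cF_s$-measurable, and
\[
E\Big[\sup_se^{\mu A_s}Y_s^2+\int_t^Te^{\mu A_s}|K_s|^2ds\Big]<\infty\quad\text{for all }\mu>0.
\]
The standard contraction argument with weight $e^{\mu(s+A_s)}$ gives a unique solution $(Y^{t,\zeta},K^{t,\zeta})\in\mathcal V$; see \cite[Theorem 1 and Remark 2]{Wu}, and also \cite{BVM,Xu}. For deterministic $x$, the variable
\begin{equation}\label{FK}
u(t,x):=Y_t^{t,x}
\end{equation}
belongs to $H_t$. We call $u$ the Feynman--Kac field.

\begin{lemma}\label{Lp}
Let $2\le p<p_*$, $q>2$, $q'\ge1$ and $1/q+1/q'>1$. Suppose that $(Y,K)\in\mathcal V$ satisfies
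\[
Y_s=\xi+\int_s^Tf_r\,dr+\int_s^Th_r\,dA_r+R_T-R_s+\int_s^Tg_r\dB_r-\int_s^TK_r\dW_r,
\]
where $R$ is continuous and of finite variation. Suppose also that, for a random variable $a\ge0$,
\[
|f|\le C(a+|Y|+|K|),\quad|h|\le C(a+|Y|),\quad|g|^2\le C(a^2+Y^2)+\alpha_0|Z|^2+\alpha\|J\|_\nu^2.
\]
If $R=0$ or $E\|Y\|_q^p<\infty$, then
\[
E\Big[\|Y\|_q^p+\Big(\int_t^T|K|^2dr\Big)^{p/2}\Big]\le CE\big[e^{CA_T}(|\xi|+a+\|R\|_{q'})^p\big].
\]
\end{lemma}

\begin{proof}
Put $e_s=e^{\mu(s+A_s)}$, $(\hat Y,\hat K)=(eY,eK)$ and $Y^*=\sup|\hat Y|$. Put $\Lambda=e^{c_1A_T}(|\xi|+a+\|R\|_{q'})$. Here $\mu$, and then $c_1$, are taken large, and we may assume $E\Lambda^p<\infty$. Let $V=0$ if $R=0$, and $V=\|Y\|_q$ otherwise. For $\varepsilon>0$ set
\[
\varpi(s)=\Big(\frac s{1+\varepsilon s}\Big)^{p/2-1},\qquad\Phi(s)=\int_0^s\varpi(r)\,dr,\qquad\Theta(y)=\Phi(y^2).
\]
Then $\Phi$ is convex with linear growth, $s\varpi(s)\le\frac p2\Phi(s)$, and
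\begin{equation}\label{Theta}
\varpi(y^2)\le\tfrac12\Theta''(y)\le(p-1)\varpi(y^2),\qquad\Theta(y+j)-\Theta(y)-\Theta'(y)j\ge\varpi(y^2)j^2.
\end{equation}
The last inequality is the convexity of $\Phi$ between $y^2$ and $(y+j)^2$. All constants below are independent of $\varepsilon$.

Step 1: the supremum. Apply \eqref{Ito} to $\Theta(\hat Y)$, and write $\varpi_r=\varpi(\hat Y_r^2)$. By \eqref{Theta}, the second order terms have expectation at most
\[
E\int_t^T\varpi_r\Big\{C(e_r^2a^2+\hat Y_r^2)-(1-\alpha_0)|\hat Z_r|^2-\big(1-(p-1)\alpha\big)\|\hat J_r\|_\nu^2\Big\}dr.
\]
Note that $1-(p-1)\alpha>0$ because $p<p_*$. Since $|\Theta''(y)|\le C|y|^{p-2}$, Young's inequality gives
\[
\sup_s\Big|\int_s^T\Theta'(\hat Y)e\,dR\Big|\le C\Lambda V^{p-1}.
\]
We also have $\varpi(y^2)a^2\le\varpi(y^2)y^2+a^p$. The weight contributes the term $-2\mu\varpi\hat Y^2(dr+dA)$. For large $\mu$ we obtain
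\[
E\int_t^T\varpi_r\big\{|\hat K_r|^2dr+\hat Y_r^2(dr+dA_r)\big\}\le CE[\Lambda^p+\Lambda V^{p-1}].
\]
Now take the supremum in \eqref{Ito}. By the BDG and Cauchy--Schwarz inequalities, the two stochastic integrals contribute at most
\[
C\big(E\sup\Theta(\hat Y)\big)^{1/2}\big(E[\Lambda^p+\Lambda V^{p-1}]\big)^{1/2}.
\]
Since $E\sup\Theta(\hat Y)<\infty$, this term can be absorbed. Letting $\varepsilon\to0$ gives
\begin{equation}\label{st1}
E(Y^*)^p\le CE[\Lambda^p+\Lambda V^{p-1}].
\end{equation}

Step 2: the bracket. Let $Q_s=\int_t^s|K|^2dr$ and $\mathcal G_s=\cF'_s\vee\cF^B_{0,T}$. Apply \eqref{Ito} to $Y^2$ between a $\mathcal G$-stopping time $\tau$ and $T$, and condition on $\mathcal G_\tau$. As $\max(\alpha_0,\alpha)<1$ and $\int e^{-\mu A}dA\le1/\mu$, we get
\[
E[Q_T-Q_\tau|\mathcal G_\tau]\le CE[\Xi+N^*|\mathcal G_\tau],
\]
where $\Xi=\Lambda^2+(Y^*)^2+\Lambda V$ and $N^*=\sup_s|\int_s^TYg\dB|$. By the BDG inequality, for every $\delta\in(0,1)$,
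\[
E\Phi(N^*)\le CE\Phi\Big(Y^*\Big(\int_t^T|g|^2dr\Big)^{1/2}\Big)\le C\delta E\Phi(Q_T)+C_\delta E\Phi(\Xi).
\]
We apply the Garsia--Neveu inequality, absorb the finite quantity $E\Phi(Q_T)$ and let $\varepsilon\to0$. This gives
\begin{equation}\label{st2}
EQ_T^{p/2}\le CE[\Lambda^p+(Y^*)^p+(\Lambda V)^{p/2}].
\end{equation}

Step 3: the variation. We have $\int|h|\,dA\le C(\Lambda+Y^*)$, and $\|R\|_q\le\|R\|_{q'}$ because $q'<2$. The BDG inequality controls the supremum of the backward integral. The equation then controls the supremum of $\int K\dW$. L\'epingle's inequality, applied to both martingales, gives
\[
E\|Y\|_q^p\le CE[\Lambda^p+(Y^*)^p+Q_T^{p/2}].
\]
Insert \eqref{st1} and \eqref{st2}, and absorb the terms containing $V$.
\end{proof}

\begin{proposition}\label{reg}
Let $2\le p<p_*$, $q>2$ and $0<\beta<1$. Then $E\|Y^{t,\zeta}\|_q^p\le C$. If $|\zeta-\zeta'|\le\varepsilon\le1$ a.s., then
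\begin{equation}\label{Holder}
E\sup_{t\le s\le T}|Y_s^{t,\zeta}-Y_s^{t,\zeta'}|^p\le C\varepsilon^{\beta p}.
\end{equation}
Moreover, $u\in C([0,T]\times\bar D;H)$ and $Y_s^{t,x}=u(s,X_s^{t,x})$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{Lp} with $R=0$, $a=1$ and slightly larger constants $\alpha_0,\alpha$. It shows that $\|Y\|_q$ and $(\int|K|^2)^{1/2}$ are bounded in $L^p$ for every $p<p_*$. In particular, the difference of two solutions belongs to $\mathcal V$.

Let primes refer to $\zeta'$. The difference $Y-Y'$ satisfies the hypotheses of Lemma \ref{Lp} with
\[
a=\sup|X-X'|,\qquad R_s=\int_t^sh(r,X'_r,Y'_r)\,d(A-A')_r.
\]
Choose $2<q<1+1/\beta$ and define $q'$ by $1/q'=\beta/q+1-\beta$. Then $1/q+1/q'>1$. Young's inequality, (A2.3) and interpolation give
\[
\|R\|_{q'}\le C(1+\|X'\|_q+\|Y'\|_q)\,\|A-A'\|_q^\beta\,(A_T+A'_T)^{1-\beta}.
\]
The factor $\|Y'\|_q$ has a moment of order greater than $p$, and the other factors have moments of all orders. So \eqref{Holder} follows from Proposition \ref{forward} and H\"older's inequality.

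The identity $Y_s^{s,\zeta}=u(s,\zeta)$ holds for simple $\zeta$ by uniqueness, and for all $\zeta$ by \eqref{Holder}. Uniqueness also gives $Y_s^{t,x}=Y_s^{s,X_s^{t,x}}=u(s,X_s^{t,x})$.

Finally, let $t<s$ and apply \eqref{Ito} to $(Y_r^{t,x}-u(s,x))^2$ on $[t,s]$. We obtain
\[
\|u(t,x)-u(s,x)\|^2\le E'\|u(s,X_s)-u(s,x)\|^2+CE\big[(1+\sup Y^2+u(s,x)^2)(s-t+A_s)\big].
\]
Both terms tend to $0$ uniformly as $s-t\to0$, by \eqref{Holder}, Proposition \ref{forward} and the moment bound with some $p>2$.
\end{proof}

\section{Viscosity solutions to linear IPDEs with Neumann boundary conditions}

Let $F$ and $G$ be bounded continuous functions on $[0,T)\times\bar D$. We consider the problem $\partial_tw+\cL w+F=0$ in $D$, with $\dn w+G=0$ on $\partial D$.

\begin{definition}\label{def1}
A function $w\in C([0,T]\times\bar D)$ is a \emph{viscosity subsolution for $(F,G)$} if the following holds. Let $\chi\in C^{1,2}([0,T]\times\R^n)$, and let $w-\chi$ attain its maximum over $[0,T]\times\bar D$ at a point $(t,x)$ with $t<T$. Then at this point
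\[
\partial_t\chi+\cL\chi+F\ge0,\qquad\text{or}\qquad x\in\partial D\ \text{ and }\ \dn\chi+G\ge0 .
\]
\end{definition}

Characterizations of the next kind go back to Lions \cite{Li}. We give a proof in our setting, using the methods of \cite{CIL,BI}.

\begin{theorem}\label{subm}
A function $w\in C([0,T]\times\bar D)$ is a viscosity subsolution for $(F,G)$ if and only if, for every $(t,x)$ and $(X,A)=(X^{t,x},A^{t,x})$, the process
\begin{equation}\label{S}
w(s,X_s)+\int_t^sF(r,X_r)\,dr+\int_t^sG(r,X_r)\,dA_r,\qquad t\le s\le T,
\end{equation}
is a submartingale.
\end{theorem}

\begin{proof}
Suppose that \eqref{S} is a submartingale and that both alternatives fail at a maximum point $(t,x)$. We may assume $w(t,x)=\chi(t,x)$. Let $\tau>t$ be the exit time of $(s,X_s)$ from a small neighbourhood of $(t,x)$. It\^o's formula gives
\[
0\le E\int_t^\tau(\partial_t\chi+\cL\chi+F)\,dr+E\int_t^\tau(\dn\chi+G)\,dA<0,
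\]
which is impossible.

Conversely, let $w$ be a subsolution and fix $s<T$. For $t\le s$, let $v(t,x)$ be the expectation of \eqref{S}. By the Markov property it suffices to prove $w\le v$.

For $\delta>0$, choose a smooth $G_\delta$ with $|G_\delta-G|\le\delta/2$ on $[0,s]\times\bar D$. It\^o's formula for $\phi G_\delta$ expresses $E\int G_\delta\,dA$ in terms of $X$ alone. Hence $v$ is continuous by Proposition \ref{forward}. By the Markov property and the first part, $-v$ is a subsolution for $(-F,-G)$ on $[0,s]$. Write $(w_1,F_1,G_1)=(w,F,G)$ and $(w_2,F_2,G_2)=-(v,F,G)$. Set
\[
\chi(t,x,y)=\frac{\Psi(x,y)}\varepsilon-(\phi G_\delta)(t,x)+(\phi G_\delta)(t,y)-\delta(\phi(x)+\phi(y))+c_1\delta(s-t),
\]
where $c_1=1+2\sup|\cL\phi|$. Let $\bar z=(\bar t,\bar x,\bar y)$ maximize $w_1(t,x)+w_2(t,y)-\chi$ over $[0,s]\times\bar D^2$. As usual, $\Psi(\bar x,\bar y)/\varepsilon\to0$ as $\varepsilon\to0$. By \eqref{Psi},
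\begin{equation}\label{bdry}
\partial_{\mathbf n,x}\chi+G_1\le-\delta/2\ \ (x\in\partial D),\qquad\partial_{\mathbf n,y}\chi+G_2\le-\delta/2\ \ (y\in\partial D).
\end{equation}
We claim that, if $\bar t<s$, then
\begin{equation}\label{sums}
(\partial_t\chi+\cL^{(2)}\chi)(\bar z)+F(\bar t,\bar x)-F(\bar t,\bar y)\ge0.
\end{equation}
By \eqref{Psi}, the left side is at most $-\delta+o(1)$ as $\varepsilon\to0$. So the claim forces $\bar t=s$ for small $\varepsilon$. This gives $w-v\le C\delta$, and the theorem follows.

To prove the claim, consider the semiconvex functions
\[
w_i^\lambda(z)=\max_{z'\in[0,s]\times\bar D}\{w_i(z')-\lambda|z-z'|^2\},\qquad z\in\R^{1+n}.
\]
Suppose that $w_i^\lambda$ is twice differentiable at $z$, and that a maximizer $z'=(t',x')$ has $t'<s$. Any smooth function touching $w_i^\lambda$ from above at $z$ touches $w_i$ from above at $z'$, after a translation and the addition of a constant. Choose such functions converging pointwise to $w_i^\lambda$, with converging second derivatives at $z$ and with a common quadratic upper bound. Definition \ref{def1} and Fatou's lemma give
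\begin{equation}\label{frozen}
\partial_tw_i^\lambda(z)+\cL^{z'}w_i^\lambda(z)+F_i(z')\ge0,
\end{equation}
unless $x'\in\partial D$ and $\nabla\phi(x')\cdot\nabla w_i^\lambda(z)+G_i(z')\ge0$. Here $\cL^{z'}$ has its coefficients frozen at $z'$.

Add a small multiple of $|\cdot-\bar z|^2$ to $\chi$, so that the maximum is strict. We use the theorems of Jensen and Alexandrov \cite[Appendix]{CIL}. They give a function $\tilde\chi$, arbitrarily close to $\chi$ in $C^2$, such that
\[
w_1^\lambda(t,x)+w_2^\lambda(t,y)-\tilde\chi(t,x,y)
\]
attains its maximum over a fixed large ball at a point where both $w_i^\lambda$ are twice differentiable. As $\lambda\to\infty$, this point tends to $\bar z$, and the associated maximizers tend to $(\bar t,\bar x)$ and $(\bar t,\bar y)$. By \eqref{bdry}, the boundary alternatives eventually fail, so \eqref{frozen} holds for $i=1,2$.

At the maximum point the first derivatives of $w_1^\lambda+w_2^\lambda$ equal those of $\tilde\chi$. Its Hessian, and its increments along the joint jumps, are bounded above by those of $\tilde\chi$. Adding the two inequalities \eqref{frozen} and passing to the limit gives \eqref{sums}.
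\end{proof}

\section{Stochastic viscosity solutions to SIPDEs with nonlocal noise}

A \emph{test process} is a backward martingale $\eta_t=\eta_T+\int_t^Tc_r\dB_r$ with $\eta_T\in\R$, $c\in C([0,T];H^m)$ and $c_r\in H_r^m$. A \emph{test field} is a finite sum
\[
\varphi(t,x)=\sum_i\psi_i(x)\eta^i_t,\qquad\psi_i\in C_b^2(\R^n),
\]
where the $\eta^i$ are test processes. We put $c_\varphi(t,x)=\sum_i\psi_i(x)c^i_t$. Define
\begin{equation}\label{Ham}
\cH(t,x,y;v,k_0,c)=\sup_{k\in\K}\big\{2vf(t,x,y,k)+|g(t,x,y,k)-c|^2-|k-k_0|^2\big\}.
\end{equation}
Since $\max(\alpha_0,\alpha)<1$, the supremum may be restricted to $|k|\le C(1+|y|+|v|+|k_0|+|c|)$. Thus $\cH$ has at most quadratic growth and is continuous for $t<T$. For $u\in C([0,T]\times\bar D;H)$, the functions
\begin{align*}
F_\varphi(t,x)&=E''\big[2(u-\varphi)\cL\varphi+\cH(t,x,u;u-\varphi,\cD\varphi,c_\varphi)\big],\\
G_\varphi(t,x)&=2E''\big[(u-\varphi)(\dn\varphi+h(t,x,u))\big]
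\end{align*}
are therefore bounded and continuous on $[0,T)\times\bar D$.

\begin{definition}\label{def2}
A field $u\in C([0,T]\times\bar D;H)$ with $u(t,x)\in H_t$ and $u(T,\cdot)=l$ is a \emph{mean-square stochastic viscosity solution} of \eqref{SIPDE} if, for every test field $\varphi$, the function $w=E''|u-\varphi|^2$ is a viscosity subsolution for $(F_\varphi,G_\varphi)$.
\end{definition}

\begin{remark}
Suppose that $u$ solves \eqref{SIPDE} classically, with two continuous $x$-derivatives in $H$. It\^o's formula gives $\dn w=-G_\varphi$ on $\partial D$ and
\[
\partial_tw+\cL w=-E''\big[2(u-\varphi)(\cL\varphi+f)+|g-c_\varphi|^2-|\cD u-\cD\varphi|^2\big]\ge-F_\varphi,
\]
where $f$ and $g$ are evaluated at $(t,x,u,\cD u)$. So classical solutions satisfy the definition. The supremum in \eqref{Ham} eliminates $\cD u$, which need not exist.
\end{remark}

\begin{theorem}\label{main}
Under (A2.1)--(A2.3), the Feynman--Kac field \eqref{FK} is the unique mean-square stochastic viscosity solution of \eqref{SIPDE}.
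\end{theorem}

\begin{proof}
\emph{Existence.} Let $u$ be given by \eqref{FK}, and put $V_s=Y_s^{t,x}-\varphi(s,X_s^{t,x})$. The product rule gives
\[
V_s=V_T+\int_s^T\big\{(f+\cL\varphi)\,dr+(h+\dn\varphi)\,dA+(g-c_\varphi)\dB-(K-\cD\varphi)\dW\big\}.
\]
Apply \eqref{Ito} to $V^2$, and bound the $dr$ integrand by taking $k=K_r$ in \eqref{Ham}. Since $Y_r=u(r,X_r)$, we obtain
\[
w(t,x)\le E'\Big[w(s,X_s)+\int_t^sF_\varphi(r,X_r)\,dr+\int_t^sG_\varphi(r,X_r)\,dA_r\Big].
\]
The Markov property and Theorem \ref{subm} show that $w$ is a subsolution.

\emph{Uniqueness.} Let $u$ be any solution. Fix $(t,x)$, and put $U_s=u(s,X_s)$ and $h_s=h(s,X_s,U_s)$, where $X=X^{t,x}$. These are bounded $H$-valued processes on $\Omega'$. By Theorem \ref{subm},
\[
S^\varphi_s=\|U_s-\varphi(s,X_s)\|^2+\int_t^sF_\varphi(r,X_r)\,dr+\int_t^sG_\varphi(r,X_r)\,dA_r
\]
is an $(\cF'_s)$-submartingale for every test field. We show that $U$ solves \eqref{GBDSDE}.

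Step 1: scalar decompositions. Let $\eta$ be a test process. The submartingales $S^0$ and $S^\eta$ show that $\|U\|^2$ and $\langle U,\eta\rangle$ are bounded semimartingales. Let $V^0$ and $V^\eta$ be the predictable finite variation parts of
\[
\|U\|^2+2\int\langle h,U\rangle\,dA\qquad\text{and}\qquad\langle U,\eta\rangle+\int\langle h,\eta\rangle\,dA.
\]
For $\lambda\in\mathbb Q$, the compensator of $S^{\lambda\eta}$ is increasing, and it differs from $V^0-2\lambda V^\eta$ by an absolutely continuous process. Since $\lambda$ is arbitrary, $dV^\eta$ has no singular part, and the singular part of $dV^0$ is nonnegative. Let $\varrho$ be the density of the absolutely continuous part of $dV^0$. The case $\lambda=0$ gives $\varrho\ge-C$ and
\begin{equation}\label{rho}
E'\int_t^T\varrho\,ds\le E'V_T^0=E'\Big[\|U_T\|^2-\|U_t\|^2+2\int_t^T\langle h,U\rangle\,dA\Big]<\infty.
\end{equation}
By martingale representation, there are predictable processes $a^\eta$ and $K^\eta=(Z^\eta,J^\eta)$, linear in $\eta$, such that
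\begin{equation}\label{weak}
d\langle U,\eta\rangle=-a^\eta ds-\langle h,\eta\rangle\,dA+K^\eta\dW.
\end{equation}

Step 2: the range of $K^\eta$. Let $\K_s$ be the closure in $\K$ of $\{\cD\psi(s,X_s):\psi\in C_b^2\}$. We claim that $K_s^\eta\in\K_s$, $ds\otimes P'$-a.e. Write $\langle U_s,\eta_s\rangle=\pi(s,X_s)$, where $\pi=\langle u,\eta\rangle$ is a continuous function.

Comparing jumps in \eqref{weak} gives $J_s^\eta=\pi(s,X_s+\gamma)-\pi(s,X_s)$ a.e. Cut off $\pi(s,\cdot)-\pi(s,X_s)$ near $X_s$, and approximate the result uniformly by smooth functions vanishing near $X_s$. Since $\nu(|\gamma|>\varepsilon)<\infty$ and $J_s^\eta\in L^2(\nu)$, this shows that $(0,J_s^\eta)\in\K_s$. Linear functions vanishing at $X_s$, cut off to shrinking neighbourhoods of $X_s$, show that $(z,0)\in\K_s$ for every $z$ in the range of $\sigma^*(s,X_s)$.

Let $\Pi_s$ be the orthogonal projection onto this range. On an extension of the space, take an independent Brownian motion $W^1$ and put
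\[
\tilde W=\int\Pi\,dW+\int(I-\Pi)\,dW^1.
\]
Then $\tilde W$ is a Brownian motion, and $X$ solves \eqref{RSDE} driven by $(\tilde W,N)$. Hence $\pi(\cdot,X)$ is adapted to the filtration of $(\tilde W,N)$. By Stricker's theorem it is a semimartingale in that filtration, and its continuous martingale part is an integral against $\tilde W$. Its covariation with $\int(I-\Pi)\,dW$ is therefore zero. Thus $(I-\Pi)Z^\eta=0$, and the claim follows.

Step 3: construction of the coefficients. Fix a countable $\mathbb Q$-vector space of test processes that is dense for the norm $|\eta_T|+\sup_r\|c_r\|$. Fix also a countable $\mathbb Q$-vector space of functions $\psi\in C_b^2$ that contains $1$ and is $C^2$-dense on a ball containing $\bar D$. We use the test fields built from these two families. For such a field put
\[
\mathcal I_s(\varphi)=\sum_i\big(\psi_i(X_s)a_s^{\eta^i}-\cD\psi_i(s,X_s)\cdot K_s^{\eta^i}\big).
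\]
Compute the compensator of $S^\varphi$ from \eqref{weak} and the product rule. All the $dA$ terms cancel, and so do the terms containing $\cL\varphi$. We find that, $ds\otimes P'$-a.e. and for all these $\varphi$,
\begin{equation}\label{key}
\varrho+2\mathcal I_s(\varphi)+\|\cD\varphi\|^2-\|c_\varphi\|^2+E''\cH(s,X_s,U_s;U_s-\varphi,\cD\varphi,c_\varphi)\ge0 .
\end{equation}
Here test fields are evaluated at $(s,X_s)$. Replace $\varphi$ by $\lambda\varphi$, $\lambda\in\mathbb Q$, and use the quadratic growth of $\cH$. This gives
\begin{equation}\label{bounded}
\mathcal I_s(\varphi)^2\le C(C+\varrho)\big(\|\varphi\|^2+\|c_\varphi\|^2+\|\cD\varphi\|^2\big).
\end{equation}

For $s<T$, the pairs $(\eta_s,c_s)$ are dense in $H_s\times H_s^m$. Indeed, $\eta_s$ can be approximated by It\^o's representation theorem. The value $c_s$ can then be changed to any $c'\in H_s^m$ by interpolating with $E''[c'|\cF^B_{r,T}]$ for $r$ in a short interval around $s$. It follows that the triples $(\varphi,c_\varphi,\cD\varphi)$ are dense in
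\[
H_s\times H_s^m\times L^2(\cF^B_{s,T};\K_s).
\]
By \eqref{bounded} and the Riesz theorem, this space contains an element $(\bar f_s,\bar g_s,K_s)$ such that
\[
\mathcal I_s(\varphi)=\langle\bar f_s,\varphi\rangle+\langle\bar g_s,c_\varphi\rangle-\langle K_s,\cD\varphi\rangle,\qquad\|\bar f_s\|^2+\|\bar g_s\|^2+\|K_s\|^2\le C(C+\varrho_s).
\]
The Gram--Schmidt procedure on the countable family makes these processes progressively measurable. By \eqref{rho} they are square integrable. Taking $\varphi=\eta$, and then $\varphi=\psi\eta$ together with Step 2, we get
\begin{equation}\label{ident}
a_s^\eta=\langle\bar f_s,\eta_s\rangle+\langle\bar g_s,c_s\rangle,\qquad K_s^\eta=E''[\eta_sK_s].
\end{equation}

Step 4: the equation for $U$. We claim that
\begin{equation}\label{strong}
U_s=l(X_T)+\int_s^T\bar f\,dr+\int_s^Th\,dA+\int_s^T\bar g\dB-\int_s^TK\dW .
\end{equation}
Pair both sides with $\eta_0$. We have $\eta_r=E''[\eta_0|\cF^B_{r,T}]$ and $\langle\int_s^T\bar g\dB,\eta_0\rangle=\int_s^T\langle\bar g_r,c_r\rangle dr$. By \eqref{ident} and stochastic Fubini, the paired identity is the integral of \eqref{weak}. Since the variables $\eta_0$ are dense in $H$, \eqref{strong} follows. Now apply \eqref{Ito} to $U^2$ and compare with \eqref{rho}. We obtain
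\begin{equation}\label{defect}
E'\int_t^T\Delta_s\,ds\le0,\qquad\text{where }\Delta=\varrho+2\langle\bar f,U\rangle+\|\bar g\|^2-\|K\|^2 .
\end{equation}

Step 5: identification. Let $f_s$ and $g_s$ be the values of $f$ and $g$ at $(s,X_s,U_s,K_s)$. By density and continuity, \eqref{key} remains true when $(\varphi,c_\varphi,\cD\varphi)$ is replaced by $(U_s-v,g_s,K_s)$, for any $v\in H_s$. By (A2.2),
\[
\cH(s,X_s,U_s;v,K_s,g_s)\le2vf_s+\sup_{r\ge0}\{C|v|r-(1-\max(\alpha_0,\alpha))r^2\}\le2vf_s+C_1v^2 .
\]
Hence $\Delta_s\ge\|\bar g_s-g_s\|^2+2\langle\bar f_s-f_s,v\rangle-C_1\|v\|^2$. The choice $v=(\bar f_s-f_s)/C_1$ gives
\[
\Delta_s\ge\|\bar g_s-g_s\|^2+C_1^{-1}\|\bar f_s-f_s\|^2.
\]
By \eqref{defect}, $\bar f=f$ and $\bar g=g$. Thus $(U,K)$ solves \eqref{GBDSDE}.

Finally, $\|U_s-Y_s^{t,x}\|^2$ is bounded. By \eqref{Ito}, the process $e^{\mu(s+A_s)}\|U_s-Y_s^{t,x}\|^2$ is a local submartingale for large $\mu$. It has an integrable supremum and vanishes at $T$. Hence $u(t,x)=Y_t^{t,x}$.
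\end{proof}

\begin{remark}
The solutions constructed in \cite{BVM,Wu} are also given by \eqref{FK}. When their assumptions and ours both hold, they coincide with the solution in Theorem \ref{main}.
\end{remark}

\section{Continuity of sample paths}

In this section $u$ is the solution given by Theorem \ref{main}. By \eqref{exponents}, the conditions $(n-1)\alpha<1$ and $n\alpha<1$ are equivalent to $p_*>n$ and $p_*>n+1$, respectively.

\subsection{Continuity below the threshold}

A direct use of Kolmogorov's criterion in $(t,x)$ would also count the time variable. We avoid this by transporting spatial regularity along the flow. By Proposition \ref{forward} and Kolmogorov's criterion, $x\mapsto X^{s,x}$ has a version that is H\"older continuous for the supremum norm in time, with any exponent less than one. The moments of its H\"older constant are bounded uniformly in $s$.

\begin{lemma}\label{cover}
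For every $\delta>0$ there is $c>0$ with the following property. Let $\rho\le1$ and $\bar B(x_0,4\rho)\subset D$. Put $O=\bar B(x_0,\rho)$ and $O'=\bar B(x_0,2\rho)$. Let $I=[s,s']\subset[0,T]$ have length at most $c\rho^{2+\delta}$. Then there is an event $\Omega_0\subset\Omega'$ with $P'(\Omega_0)\ge1/2$ on which $\{X_t^{s,x}:x\in O'\}\supset O$ for all $t\in I$, and
\begin{equation}\label{inj}
\inf\{|X_t^{s,x}-X_t^{s,y}|:t\in I,\ x,y\in O',\ |x-y|\ge r\}>0\qquad\text{for all }r>0.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\vartheta<1$ with $n(1/\vartheta-1)\le\delta$. With probability at least $0.9$, the $\vartheta$-H\"older constant of the flow is at most some fixed $R\ge1$. Take a net of $O'$ with mesh $(\rho/4R)^{1/\vartheta}$ and at most $C\rho^{-\delta}$ points. By Proposition \ref{forward}, each net point moves by more than $\rho/2$ during $I$ with probability at most $Cc\rho^\delta$. Also, $\nu(\kappa>1/2)<\infty$. So for small $c$, with probability at least $1/2$, no mark with $\kappa>1/2$ occurs during $I$ and
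\[
\sup_{t\in I,\,x\in O'}|X_t^{s,x}-x|\le\rho .
\]
Call this event $\Omega_0$. On it, for $z\in O$, the map $x\mapsto z+x-X_t^{s,x}$ sends $O'$ into itself. Brouwer's theorem gives the covering property.

For \eqref{inj} we use negative moments, as in \cite{Ku}. Let $\tau$ be the first time in $I$ at which a mark with $\kappa>1/2$ occurs or one of $X^{s,x},X^{s,y}$ reaches $\partial D$. Before $\tau$, the process $\log|X^{s,x}-X^{s,y}|$ has bounded characteristics and bounded jumps. Hence, for every $k$ and $a>0$,
\[
P'\Big(\Omega_0\cap\Big\{\inf_{t\in I}|X_t^{s,x}-X_t^{s,y}|\le a|x-y|\Big\}\Big)\le C_ka^k.
\]
Apply this to all pairs at distance at least $r/2$ in a grid of mesh $\varepsilon$. The probability that $\Omega_0$ occurs and some such pair comes within distance $\varepsilon^{1/2}$ tends to $0$ with $\varepsilon$. Since the flow is $3/4$-H\"older, \eqref{inj} holds a.s. on $\Omega_0$.
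\end{proof}

\begin{theorem}\label{cont}
Assume (A2.1)--(A2.3).
\begin{enumerate}
\item[(i)] If $(n-1)\alpha<1$, then for each $t$ the field $u(t,\cdot)$ has a version in $C^\theta(\bar D)$ for all $0<\theta<\theta_*$. Moreover, $u$ has a version that is continuous on $[0,T]\times D$.
\item[(ii)] If $n\alpha<1$, then $u$ has a version that is continuous on $[0,T]\times\bar D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first assertion follows from \eqref{Holder} and Kolmogorov's criterion, on letting $p\uparrow p_*$ and $\beta\uparrow1$. For the same reason, $x\mapsto Y^{s,x}$ has a version that is continuous for the supremum norm in time. If $\beta p>n$, chaining gives
\begin{equation}\label{osc}
E\sup_{x,y\in O'}\sup_{t\ge s}|Y_t^{s,x}-Y_t^{s,y}|^p\le C\rho^{\beta p}
\end{equation}
for every ball $O'\subset D$ of radius $2\rho$.

Take $I,O,O',\Omega_0$ as in Lemma \ref{cover}. For $\omega'\in\Omega_0$, $t\in I$ and $z\in O$, define
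\[
u_{\omega'}(t,z)=Y_t^{s,x}(\omega',\cdot),\qquad\text{where $x$ is the unique point of $O'$ with }X_t^{s,x}(\omega')=z .
\]
The maps $t\mapsto X_t^{s,\cdot}$ and $t\mapsto Y_t^{s,\cdot}$ are c\`adl\`ag with values in $C(O')$, and they jump only at the times of atoms of $N$. By \eqref{inj}, the same is true of $t\mapsto u_{\omega'}(t,\cdot)\in C(O)$. By Proposition \ref{reg}, for almost every $\omega'\in\Omega_0$, we have $u_{\omega'}(t,\cdot)=u(t,\cdot)$ $P''$-a.s. at all rational $t\in I$ and at $t=s'$.

Choose two such points $\omega'_1,\omega'_2$ whose countable sets of atom times are disjoint. By right continuity, $u_{\omega'_1}=u_{\omega'_2}$ on $I\times O$, $P''$-a.s. At each time, at least one of these two fields is continuous. So their common value is continuous. It is a version of $u$, because $u$ is continuous in $H$. Countably many sets $I\times O$ give a continuous version on $[0,T]\times D$.

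(ii) Choose $p,\beta,\delta$ with $\beta p>n+1+\delta$. The continuous version equals $u_{\omega'}$ on $I\times O$ for almost every $\omega'\in\Omega_0$. Since $P'(\Omega_0)\ge1/2$, \eqref{osc} gives
\[
E''\sup_{t\in I}\big(\operatorname{osc}_Ou(t,\cdot)\big)^p\le C\rho^{\beta p}.
\]
For large $i$, put $\rho=2^{-i}/5$. Cover the layer $\{x\in D:2^{-i}\le\operatorname{dist}(x,\partial D)\le2^{1-i}\}$ by at most $C\rho^{1-n}$ balls of radius $\rho/2$ centred in it, and let $O$ range over their doubles. Cover $[0,T]$ by at most $C\rho^{-2-\delta}$ intervals $I$. By the Borel--Cantelli lemma, the largest of the corresponding oscillations is a.s. $O(2^{-i\theta})$ for some $\theta>0$.

A normal segment crosses the layer in ten steps, each contained in one of the balls $O$. Therefore $u(t,x+r\nabla\phi(x))$ converges as $r\downarrow0$, uniformly in $(t,x)\in[0,T]\times\partial D$. This defines a continuous extension to $[0,T]\times\bar D$. It is again a version of $u$, by continuity in $H$.
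\end{proof}

\subsection{Optimality}

\begin{theorem}\label{sharp}
Let $n\ge3$, $0<\alpha<1$ and $x_0\in D$. There are a L\'evy measure and coefficients satisfying (A2.1)--(A2.3) with this $\alpha$ such that $m=1$, equation \eqref{SIPDE} has the form \eqref{linear}, and the following hold for every $t<T$.
\begin{enumerate}
\item[(i)] Every version of $u(t,\cdot)$ a.s. fails to be H\"older continuous, with any exponent $\theta>\max(\theta_*,0)$, in every neighbourhood of $x_0$.
\item[(ii)] If $(n-1)\alpha>1$, every version of $u(t,\cdot)$ is a.s. unbounded in every neighbourhood of $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build many small balls, on each of which a jump reverses the sign of a bump. The noise multiplies the bumps by weakly correlated lognormal variables, and the largest of these produces the singularity.

Step 1: a map that reverses a bump. Let $\vartheta$ be the polar angle of $(y_1,y_2)$. Choose a radial $\chi\in C_c^\infty(B(0,1))$ with $\chi=1$ on $\bar B(0,1/2)$. Choose $\chi_0\ge0$ smooth, independent of $\vartheta$, with maximum $1$ and compact support in $B(0,1/2)\setminus\{y_1=y_2=0\}$. For an integer $k$, let $R$ rotate $(y_1,y_2)$ by the angle $\pi\chi(y)/k$. Put
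\[
\psi(y)=k^{-2}\chi_0(y)\cos k\vartheta,\qquad S(y)=y+\psi(y)\mathbf e_n.
\]
For $k\ge k_0$, the map $S$ is a diffeomorphism. Set $\mathcal T=S\circ R\circ S^{-1}$ and $v=\psi\circ S^{-1}$. Then $\mathcal T$ is a smooth diffeomorphism, $\mathcal T-\mathrm{id}$ has compact support in $B(0,1)$, and $\|\mathcal T-\mathrm{id}\|_{C^1}\le C/k$.

We have $\psi\circ R=-\psi$ and $(x_n-v)\circ S=y_n$. Since $n\ge3$, $R$ preserves $y_n$. Hence
\begin{equation}\label{flip}
v\circ\mathcal T=-v,\qquad(x_n-v)\circ\mathcal T=x_n-v .
\end{equation}
For a ball $O_i=B(z_i,r)$ with $r\le1$, define
\[
\mathcal T_i(x)=z_i+r\mathcal T((x-z_i)/r),\qquad v_i(x)=rv((x-z_i)/r).
\]
They satisfy \eqref{flip} and $\|\mathcal T_i-\mathrm{id}\|_{C^1}\le C/k$, and $\max|v_i|=r/k^2$.

Step 2: the coefficients. Let $\nu(de)=e^{-2}de$ on $(0,1)$, which is infinite and has no atoms. We proceed in stages, indexed by the integers $\ell>2(1+\alpha)/\alpha$. Fix disjoint closed cubes $Q_\ell\subset D$ converging to $x_0$. Fix disjoint closed intervals $I_\ell\subset(0,T)$ converging to $T$. We describe stage $\ell$, mostly omitting this index.

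There are continuous functions $a_1,a_2,\ldots$ with values in $[0,1]$, supported in a fixed compact interval $I'$ interior to $I_\ell$, such that for some $s>0$
\begin{equation}\label{codes}
\int a_i^2\,dt=s,\qquad\int a_i\,dt\le\Big(1+\frac1\ell\Big)s,\qquad\int a_ia_{i'}\,dt\le\frac s\ell\quad(i\ne i').
\end{equation}
To see this, take a nonzero continuous $1$-periodic $a:\R\to[0,1]$ with $a(0)=0$, $\int_0^1a\le(1+1/\ell)\int_0^1a^2$ and $\int_0^1a\le1/(4\ell)$. For a fixed integer $m_1$,
\[
\int_0^1a(m_1t)a(m_2t)\,dt\longrightarrow\Big(\int_0^1a\Big)^2\le\frac1{2\ell}\int_0^1a^2\qquad(m_2\to\infty).
\]
So the functions $a(m_i\cdot)$, with rapidly increasing integers $m_i$, satisfy \eqref{codes} after rescaling $[0,1]$ to $I'$.

For a small $r$, chosen in Step 4, place $L$ balls $O_1,\dots,O_L$ of radius $r$ with disjoint closures in $Q_\ell$. We take $L\ge c_\ell r^{-n}$. Define $\tau$, $\lambda$ and $k$ by
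\[
\tau=4\lambda s=\frac{2\alpha\log L}{(1+\alpha)^2},\qquad k=k_0+\lceil2^\ell\lambda\rceil .
\]
Choose an interval $\cE_\ell$ of marks with $\nu(\cE_\ell)=\lambda$, disjoint from those of earlier stages. Let $\cE_\ell(a)$ be its initial subinterval of measure $a\lambda$. Let $\bar a$ be a continuous function with values in $[0,1]$, supported in $I_\ell$ and equal to $1$ on $I'$. For $t\in I_\ell$ set
\[
\gamma(t,x,e)=\sum_{i\le L}(\mathcal T_i(x)-x)\mathbf 1_{\cE_\ell(a_i(t))}(e),\qquad g(t,j)=\bar a(t)\sqrt{\frac\alpha\lambda}\int_{\cE_\ell}j\,d\nu .
\]
Outside the intervals $I_\ell$ set $\gamma=0$ and $g=0$. Finally, let $b=\int\gamma\,d\nu$, $\sigma=0$, $f=h=0$ and $l(x)=x_n$.

Assumption (A2.1) holds with $\kappa=C/k$ on $\cE_\ell$, because $\lambda/k\le2^{-\ell}$. The same bound gives continuity of $b$ and $\gamma$ at $t=T$. By Cauchy--Schwarz, $|g(t,j)|^2\le\alpha\|j\|_\nu^2$, and $g$ is continuous in operator norm for $t<T$. So (A2.2) holds. The choice of $b$ gives $\cL=\mathcal A$, and the equation has the form \eqref{linear}.

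Step 3: the solution. The process $X^{t,x}$ moves only by jumps, and $A=0$. It is constant if $x$ lies in none of the balls. If $x\in O_i$, it jumps from $X$ to $\mathcal T_i(X)$ at rate $\lambda a_i$. By \eqref{flip}, on $O_i$,
\[
\mathcal A(x_n-v_i)=0,\qquad\mathcal Av_i=-2\lambda a_iv_i .
\]
Define
\[
M_i(t)=\exp\Big(-2\lambda\int_t^T(a_i+\alpha a_i^2)\,dt'-2\sqrt{\alpha\lambda}\int_t^Ta_i\,dB\Big).
\]
It satisfies $M_i(t)=1-\int_t^T2\lambda a_iM_i\,dt'-\int_t^T2\sqrt{\alpha\lambda}\,a_iM_i\dB$. Put
\begin{equation}\label{explicit}
u(t,x)=x_n+(M_i(t)-1)v_i(x)\ \text{ on }O_i,\qquad u(t,x)=x_n\ \text{ outside all the balls}.
\end{equation}
By the product rule, the pair $(u(\cdot,X),\cD u(\cdot,X_-))$ belongs to $\mathcal V$ and solves \eqref{GBDSDE}. So \eqref{explicit} is the Feynman--Kac field.

Step 4: the largest multiplier. For $t$ to the left of $I_\ell$, $M_i(t)$ equals a variable $M_i$ that does not depend on $t$. By \eqref{codes},
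\[
\log M_i\ge-\frac\tau2\Big(1+\alpha+\frac1\ell\Big)+\sqrt{\alpha\tau}\,G_i,
\]
where the $G_i$ are jointly Gaussian standard variables with correlations at most $1/\ell$. Slepian's inequality \cite{Sl} compares them with $\ell^{-1/2}\xi_0+(1-1/\ell)^{1/2}\xi_i$, where the $\xi_i$ are independent standard Gaussians. Thus
\[
\max_{i\le L}G_i\ge(1-1/\ell)\sqrt{2\log L}
\]
with probability tending to $1$ as $r\to0$. On this event, the choice of $\tau$ gives
\[
\max_{i\le L}\log M_i\ge\Big(\frac\alpha{1+\alpha}-\frac2\ell\Big)\log L .
\]
For fixed $\ell$ we have $k=O(\log(1/r))$. We can therefore choose $r=r_\ell\le2^{-\ell}$ so small that, with probability at least $1-2^{-\ell}$,
\begin{equation}\label{spike}
\max_{i\le L}\ |M_i-1|\max|v_i|\ \ge\ r_\ell^{\,\theta_*+3n/\ell}.
\end{equation}

By the Borel--Cantelli lemma, \eqref{spike} holds a.s. for all large $\ell$. So a.s., for every $t<T$ and all large $\ell$, the cube $Q_\ell$ contains a ball of radius $r_\ell$ with the following property. The function $u(t,x)-x_n$ vanishes on its boundary and has modulus at least $r_\ell^{\theta_*+3n/\ell}$ at an interior point. The points involved belong to a fixed countable set, on which any two versions of $u(t,\cdot)$ agree a.s. This proves (i). If $(n-1)\alpha>1$, then $\theta_*<0$, and (ii) follows.
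\end{proof}

\begin{remark}
The version \eqref{explicit} is smooth on each ball. When $(n-1)\alpha>1$, it is therefore essentially unbounded, a.s. for all $t<T$ simultaneously. The example also shows that comparison fails for every $\alpha>0$. Constants solve the equation in \eqref{linear}, but $u$ exceeds $\max_{\bar D}l$ with positive probability, because the $M_i$ are lognormal.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AR} A. Aman, Y. Ren, Stochastic viscosity solution for stochastic PDIEs with nonlinear Neumann boundary condition, arXiv:1011.3215.
\bibitem{BaM} V. Bally, A. Matoussi, Weak solutions for SPDEs and backward doubly stochastic differential equations, J. Theoret. Probab. 14 (2001).
\bibitem{BI} G. Barles, C. Imbert, Second-order elliptic integro-differential equations: viscosity solutions' theory revisited, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008).
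\bibitem{Ben} Ph. B\'enilan, \'Equations d'\'evolution dans un espace de Banach quelconque et applications, Th\`ese, Orsay, 1972.
\bibitem{BVM} B. Boufoussi, J. Van Casteren, N. Mrhardy, Generalized backward doubly stochastic differential equations and SPDEs with nonlinear Neumann boundary conditions, Bernoulli 13 (2007).
\bibitem{BV} Z. Brze\'zniak, M. Veraar, Is the stochastic parabolicity condition dependent on $p$ and $q$?, Electron. J. Probab. 17 (2012).
\bibitem{BKMZ} R. Buckdahn, C. Keller, J. Ma, J. Zhang, Fully nonlinear stochastic and rough PDEs: classical and viscosity solutions, arXiv:1501.06978.
\bibitem{BM} R. Buckdahn, J. Ma, Stochastic viscosity solutions for nonlinear stochastic partial differential equations, Parts I and II, Stochastic Process. Appl. 93 (2001).
\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992).
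\bibitem{CL} M. G. Crandall, P.-L. Lions, Viscosity solutions of Hamilton--Jacobi equations, Trans. Amer. Math. Soc. 277 (1983).
\bibitem{DM} C. Dellacherie, P.-A. Meyer, Probabilities and Potential B, North-Holland, 1982, Chapters VI and VII.
\bibitem{DLZ} K. Du, J. Liu, F. Zhang, Stochastic continuity of random fields governed by a system of stochastic PDEs, arXiv:1706.01588.
\bibitem{EEME} B. Elmansouri, M. Elhachemy, M. Marzougue, M. El Jamali, Reflected generalized BDSDEs driven by non-homogeneous L\'evy processes and obstacle problems for stochastic integro-PDEs with nonlinear Neumann boundary conditions, arXiv:2509.25912.
\bibitem{Ev} L. C. Evans, On solving certain nonlinear partial differential equations by accretive operator methods, Israel J. Math. 36 (1980).
\bibitem{FS} A. Falkowski, L. S\l omi\'nski, SDEs with constraints driven by processes with bounded $p$-variation, Probab. Math. Statist. 35 (2015).
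\bibitem{GS} P. Gassiat, B. Seeger, The Neumann problem for fully nonlinear SPDE, arXiv:2110.10337.
\bibitem{Ku} H. Kunita, Stochastic Flows and Stochastic Differential Equations, Cambridge University Press, 1990.
\bibitem{Le} D. L\'epingle, La variation d'ordre $p$ des semi-martingales, Z. Wahrsch. Verw. Gebiete 36 (1976).
\bibitem{Li} P.-L. Lions, Optimal control of diffusion processes and Hamilton--Jacobi--Bellman equations, Part 2, Comm. Partial Differential Equations 8 (1983).
\bibitem{LS} P.-L. Lions, P. E. Souganidis, Fully nonlinear stochastic partial differential equations, C. R. Acad. Sci. Paris S\'er. I 326 (1998).
\bibitem{LSz} P.-L. Lions, A.-S. Sznitman, Stochastic differential equations with reflecting boundary conditions, Comm. Pure Appl. Math. 37 (1984).
\bibitem{MR} J.-L. Menaldi, M. Robin, Reflected diffusion processes with jumps, Ann. Probab. 13 (1985).
\bibitem{Mi} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962).
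\bibitem{PP} E. Pardoux, S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, Probab. Theory Related Fields 98 (1994).
\bibitem{PR} E. Pardoux, A. R\u a\c scanu, Continuity of the Feynman--Kac formula for a generalized parabolic equation, Stochastics 89 (2017).
\bibitem{PZ} E. Pardoux, S. Zhang, Generalized BSDEs and nonlinear Neumann boundary value problems, Probab. Theory Related Fields 110 (1998).
\bibitem{Sch} M. Scheutzow, Chaining techniques and their application to stochastic flows, in: Trends in Stochastic Analysis, Cambridge University Press, 2009.
\bibitem{Sl} D. Slepian, The one-sided barrier problem for Gaussian noise, Bell System Tech. J. 41 (1962).
\bibitem{Wu} J. Wu, Stochastic viscosity solutions for stochastic integral-partial differential equations and singular stochastic control, arXiv:1907.06812.
\bibitem{Xu} W. Xu, Backward doubly stochastic equations with jumps and comparison theorems, arXiv:1601.04237.
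\bibitem{Yo} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, Acta Math. 67 (1936).
\bibitem{ZS} Q. Zhu, Y. Shi, Backward doubly stochastic differential equations with jumps and stochastic partial differential-integral equations, arXiv:1005.2474.
\end{thebibliography}

\end{document}
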